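# Skip connections and spurious minima beyond positive students and planar teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

When a change of architecture removes bad local minima is poorly understood, even for networks with one hidden layer. We consider bias-free ReLU networks with a learned linear skip, Gaussian inputs, and a teacher network with $m$ positive output weights. For coplanar teacher features, Zimmermann, Grillo, Balakin and Loho proved that a local minimum of width $n\ge m$ has zero loss if all $n$ student output weights are non-negative. They conjectured that coplanarity is unnecessary. We strengthen their theorem in two directions and disprove their conjecture. First, it suffices that $m$ of the $n$ student output weights are non-negative, and this number is optimal for every coplanar teacher with $m$ distinct features. Second, the original conclusion holds on an open set of teachers that contains teachers of every rank, uniformly in the student width and the input dimension. Third, some condition on the teacher is necessary: a five-neuron teacher in dimension three has spurious local minima with positive output weights at every student width at least five.

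## 1 Introduction

The training loss of a neural network is non-convex, and one would like to know which design choices keep local search from getting trapped. Teacher–student models make this question precise. The labels come from a fixed network, so a sufficiently wide student can reach zero loss, and any local minimum of positive loss is spurious. Shallow ReLU networks with Gaussian inputs do have such minima (Safran and Shamir, 2018).

Zimmermann, Grillo, Balakin and Loho (2026), cited below as ZGBL, showed that a learned linear skip can remove them. Their main result (Theorem 10 there) concerns a teacher with $m$ positive output weights whose features lie in a plane. At student width $n\ge m$, every local minimum with non-negative output weights is then an exact fit.

This covers one of the $2^n$ sign patterns of the student. In dimension at least three and for $m\ge3$, it also covers only a null set of teachers. We ask how far each restriction can be lifted.

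### 1.1 Our Contributions

We prove four results on networks with a linear skip.

- *Main result:* Negative student weights are harmless once there are enough positive ones. For a positive coplanar teacher of width $m$, every local minimum with at least $m$ non-negative output weights has zero loss. Each smaller positive count occurs at a spurious minimum (Theorem 7). For $n\ge4m$, the guarantee covers all but a fraction $e^{-n/8}$ of the sign patterns.

- *Teachers of every rank:* Exact coplanarity is not needed. Every positive coplanar teacher with distinct features has a neighborhood on which the conclusion of ZGBL holds. One neighborhood works for all widths $n\ge m$ and all input dimensions (Theorem 9).

- *Limits of skip connections:* Conjecture 14 of ZGBL, which drops coplanarity altogether, is false. In every rank at least three there are positive teachers whose spurious minima have positive output weights and survive arbitrary overparameterization (Theorem 10).

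- *Feature learning with arbitrary signs:* In dimension at least three, all student features at a local minimum of positive loss lie in the span of the teacher features. No sign condition is placed on either network (Section 3).

Sections 3–5 state the results and explain the ideas. Appendix A contains complete proofs.

### 1.2 Related Work

**Landscapes with a learned linear term.** The closest work is ZGBL. We use their residual, their shear trace identity, their description of the planar residual by Green functions, and their descent direction at matched width. We derive these tools again because we need them for signed students and for limits of students of growing width. We also give a short proof of the matched-width inequality, which they verify in Lean. Zhou, Ge and Jin (2021) allow teachers of any rank, but only non-negative students of small loss. Their gradient bound is an ingredient of Theorem 9.

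**Teacher–student models without a skip.** Safran, Yehudai and Shamir (2021) study when added neurons turn minima into saddles. Huang, Loureiro and Sarao Mannelli (2026) describe families of minima through summary statistics. Li, Li, Wu and Wang (2026) classify the critical points with non-zero weights for two student neurons and two unit teacher neurons at an angle of at most $\pi/2$.

**Duplicated neurons.** Fukumizu and Amari (2000) found that splitting a neuron preserves a local minimum under a definiteness condition, with equal or opposite signs of the copies. Petzka and Sminchisescu (2021) and Ding, Li and Sun (2026) develop this mechanism. Lemma 6 adapts it to our model, following the merging argument in Lemma 31 of ZGBL.

## 2 Preliminaries

Let $d\ge2$ and $X\sim\mathcal N(0,I_d)$. We omit $d=1$, where the loss $L$ below is a convex function of the masses alone.

**Definition 1 (Networks).** A *unit* $(s,w)\in\mathbb R\times\mathbb S^{d-1}$ has *mass* $s$, *direction* $w$ and *line* $\mathbb Rw$. A student of width $n$ and a teacher of width $m\ge1$ compute
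$$b^{\mathbf s}\cdot x+\sum_{i=1}^n s_i[w_i\cdot x]_+\qquad\text{and}\qquad b^{\mathbf t}\cdot x+\sum_{k=1}^m t_k[v_k\cdot x]_+ .$$
The *skip loss* $\mathscr L_{\rm skip}$ is half the mean squared difference of these functions at $X$. The teacher is *positive* if all $t_k>0$. Its *rank* is the dimension of $\mathcal T=\operatorname{span}\{v_k\}$, and it is *coplanar* if its rank is at most two.

Teacher units on a common line can be merged by changing $b^{\mathbf t}$, which only lowers $m$. We therefore take the teacher lines to be distinct.

**Definition 2 (Minima).** Local minima are taken in the whole space $\mathbb R^d\times\mathbb R^n\times(\mathbb S^{d-1})^n$, with no sign constraints on the competitors. A local minimum is *spurious* if it is not global. A parameter of zero loss is an *exact fit*.

**Removing the skip.** Put $\langle f,g\rangle=\frac\pi2\mathbb E[f(X)g(X)]$ and
$$r(x)=\sum_is_i|w_i\cdot x|-\sum_kt_k|v_k\cdot x|,\qquad L(s,w)=\tfrac12\|r\|^2 .$$
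Since $[z]_+=(|z|+z)/2$ and even functions are orthogonal to odd ones,
$$\mathscr L_{\rm skip}=\frac{L}{2\pi}+\frac12\Big|b^{\mathbf s}-b^{\mathbf t}+\frac12\sum_is_iw_i-\frac12\sum_kt_kv_k\Big|^2. \tag{1}$$
The vector in the last term can replace $b^{\mathbf s}$ as a coordinate. Hence the local minima of $\mathscr L_{\rm skip}$ are exactly those of $L$, equipped with the skip that makes this vector vanish (ZGBL, Lemma 5). We work with $L$ from now on and replace $w_i$ by $-w_i$ when convenient.

**The residual.** For $u,v\ne0$ and $\rho=u\cdot v/(|u||v|)$, the formula of Cho and Saul (2009) gives
$$K(u,v):=\big\langle|u\cdot x|,|v\cdot x|\big\rangle=|u||v|\big(\rho\arcsin\rho+\sqrt{1-\rho^2}\big).$$
On unit vectors, $1\le K\le\pi/2$. We regard the student as the measure $\mu=\sum_is_i\delta_{w_i}$ on the space of lines and put $\omega=\mu-\sum_kt_k\delta_{v_k}$. The *residual* is
$$F(u)=\langle r,|u\cdot x|\rangle=\int K(u,v)\,d\omega(v),\qquad\text{so that}\qquad \|r\|^2=\int F\,d\omega. \tag{2}$$
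These definitions extend to any finite signed measure $\mu$. The function $F$ is even and positively homogeneous, so $F(u)=u\cdot\nabla F(u)$ and $\nabla^2F(u)u=0$.

**Lemma 3 (Variations).** *The kernel $K$ is $C^2$ on pairs of non-zero vectors. For unit vectors, with $S=\sqrt{1-\rho^2}$ and $\nu=(v-\rho u)/S$,*
$$\nabla_uK=Su+\arcsin(\rho)\,v,\qquad \nabla_u^2K=S\,(I-uu^\top+\nu\nu^\top), \tag{3}$$
*where the Hessian is zero if $S=0$. Moreover, $\operatorname{tr}\nabla_u^2K=dS$ and $\operatorname{tr}\nabla_u\nabla_vK=d\arcsin\rho$.*

*Suppose all $s_i\ne0$, and replace each $w_i$ in $r$ by $w_i+\tau y_i$ with $y_i\in\mathbb R^d$. At $\tau=0$, the first derivative of $L$ is $\sum_is_i\,y_i\cdot\nabla F(w_i)$, and the second is*
$$Q(y)=\|\xi_y\|^2+\sum_is_i\,y_i^\top\nabla^2F(w_i)\,y_i,\qquad \xi_y(x)=\sum_is_i\operatorname{sgn}(w_i\cdot x)\,y_i\cdot x. \tag{4}$$
*If the student lines are distinct, then $y\mapsto\xi_y$ is injective.*

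The radial part of $y_i$ changes the mass and its tangential part changes the direction, so $y$ is a local chart. A parameter with non-zero masses is *second-order critical* if $\nabla F(w_i)=0$ for all $i$ and $Q\ge0$. Every local minimum with non-zero masses has this property.

## 3 Properties of Local Minima

The teacher in this section has arbitrary rank and arbitrary signs. Signed student units can cancel, and we treat this case first. The argument extends that of ZGBL for a single zero-mass unit.

**Lemma 4 (Cancelling units).** *Suppose that, at a local minimum, a non-empty set of units on a common line has total mass zero. Then $F$ vanishes on a non-empty open subset of the sphere. If $d\ge3$, the minimum is an exact fit.*

When no such set exists, merging all units on each line yields a local minimum with non-zero masses and distinct lines. Indeed, a perturbation of a merged unit is realized by moving its constituents together and rescaling them proportionally.

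**Proposition 5 (Feature learning).** *Let $(s,w)$ be second-order critical.*

*(a) If the student lines are distinct, then $w_i\in\mathcal T$ for all $i$, whatever the signs of the masses.*

*(b) If all masses are positive, then every unit vector $h$ satisfies*
$$\Big(\sum_is_i(h\cdot w_i)^2\Big)^4\le\frac{\pi^2d}{4}\Big(\sum_is_i\Big)^3\sum_k|t_k|\,|h\cdot v_k| .$$

Thus for $d\ge3$, every local minimum of positive loss has all its directions in $\mathcal T$.

The proof (Appendix A.2) starts, as in ZGBL, from a family of shears in the kernel of $Q$. They conclude by convexity of the student function, which is lost when masses are negative. We use instead the kernel $\rho\sqrt{1-\rho^2}+\arcsin\rho$, whose only positive Taylor coefficient is the linear one. Subtracting a point mass and a dipole at one student direction removes the linear contribution, and what remains has a sign.

The next lemma produces wide local minima from narrow ones.

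**Lemma 6 (Signed splitting).** *At a local minimum with $s_1>0$, replace the first unit by finitely many units of direction $w_1$ and total mass $s_1$. The result is a local minimum with the same loss in each of the following cases.*

*(i) $\nabla^2F(w_1)$ is positive definite on $w_1^\perp$, and all new masses are positive.*

*(ii) $\nabla^2F(w_1)$ is negative definite on $w_1^\perp$, one new mass is positive, and the others are negative.*

## 4 Benign Loss Landscapes for Coplanar and Nearly Coplanar Teacher Networks

**Theorem 7 (Main Result).** *Let the teacher be positive and coplanar, with $m$ distinct lines and any skip.*

*(a) At any student width, every local minimum of $\mathscr L_{\rm skip}$ with at least $m$ non-negative masses is an exact fit. More precisely, a local minimum of positive loss has no zero mass and occupies at most $m-1$ lines. Each of these lines has positive total mass and carries exactly one positive unit.*

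*(b) For every $1\le n_+\le m-1$ and every $n\ge n_+$, there is a local minimum of positive loss with $n_+$ positive and $n-n_+$ negative masses.*

The theorem of ZGBL is the case of (a) in which no mass is negative. For $n\ge4m$, Hoeffding's inequality bounds the fraction of sign patterns with fewer than $m$ plus signs by $e^{-n/8}$.

The remaining spurious minima are never strict when $n\ge m$. By (a), two of their units share a line. Transferring mass between them until one mass vanishes keeps the loss constant and, again by (a), ends at a point that is not a local minimum.

After Section 3 has placed the student in a plane, the proof rests on the following description.

**Proposition 8 (Planar critical measures).** *Let the teacher be positive, with $m$ distinct lines in a plane $P\subseteq\mathbb R^d$. Let $\mu\ne0$ be a finite signed measure on the lines of $P$. Suppose that $r\ne0$ and that $\nabla F=0$ on the support of $\mu$.*

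1. *The measure $\mu$ consists of $N\le m$ atoms, all positive.*
2. *For each unit vector $w$ on these lines, $\nabla^2F(w)$ is negative definite on $w^\perp$. Off these lines, $F<0$ throughout $\mathbb R^d$.*
3. *If $N=m$, the student formed by the atoms has a direction $y$ with $Q(y)<0$.*

Inside $P$, the proof (Appendix A.3) follows the interlacing argument of ZGBL. Two further facts matter for us: positivity of the atoms follows from criticality, and a positive integral kernel carries the sign of $F$ from $P$ to all of $\mathbb R^d$. The second fact lets us move the teacher out of the plane.

**Theorem 9 (Teachers of every rank).** *Let $(t^0,v^0)$ be a positive coplanar teacher with $m$ distinct lines. There is an $\varepsilon>0$, depending only on its masses and mutual angles, with the following property. Let $d\ge2$, let $n\ge m$, and let $(t,v)$ be a positive teacher in $\mathbb R^d$ with*
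$$\max_k|t_kv_k-t_k^0v_k^0|<\varepsilon .$$
*Then every local minimum of $\mathscr L_{\rm skip}$ with non-negative masses is an exact fit. So is every second-order critical point of $L$ with positive masses.*

For $d\ge m$, this neighborhood contains teachers with linearly independent directions.

The difficulty is uniformity in $n$, since a wide student can hold units of tiny mass anywhere on the sphere. The proof (Appendix A.3) takes a sequence of hypothetical counterexamples and passes to a limit measure, which is planar by Proposition 5(b). The limit residual is negative off at most $m$ lines, so every unit approaches one of these lines, however light it is. Negative curvature then leaves room for only one unit per line.

## 5 Spurious Local Minima with a Skip Connection

Theorem 9 does not extend to all positive teachers, even with unlimited overparameterization.

**Theorem 10 (Spurious minima in every rank at least three).** *Let $d\ge3$ and $m\ge5$. There is an open set of positive teachers of width $m$, containing teachers of every rank from $3$ to $\min(m,d)$, with the following property. For every $n\ge m$, the skip loss has a spurious local minimum with all masses positive. Its loss does not depend on $n$.*

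The basic example has five units (Appendix A.4). Four lie in a plane, at angles $0$, $\pi/2$ and $\pm(\pi/3-\delta)$ for a small $\delta>0$. The fifth is perpendicular to the plane. The student uses the angles $0$ and $\pm\pi/3$ and the perpendicular direction, so it misses the teacher unit at $\pi/2$.

The student compensates for the missing unit with excess mass in the perpendicular direction. Seen from the plane, this excess adds a positive constant to the residual. It makes the residual curvature at angle $0$ positive, which Proposition 8 forbids for coplanar teachers. Large masses make the four-unit student a strict local minimum, and Lemma 6(i) then supplies every larger width.

The perpendicular unit carries a share $O(\sqrt\delta)$ of the teacher mass. A small share of mass outside a plane is therefore not, by itself, sufficient for a benign landscape. The example was suggested by a classical phenomenon: Green functions of clamped beams are positive, whereas those of clamped plates can change sign (Duffin, 1949).

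## 6 Conclusion and Limitations

For positive coplanar teachers, the sign patterns that admit spurious minima are now determined: they are those with between $1$ and $m-1$ plus signs. For non-negative students, two is the largest rank at which every positive teacher has a benign landscape. Every higher rank contains both benign teachers and teachers for which no width helps.

The radius $\varepsilon$ in Theorem 9 comes from compactness and is not explicit. We have not proved that theorem for signed students. All our results concern the population landscape, and none asserts convergence of an algorithm. Our counterexamples have very unequal masses and at least five units, which leaves the following cases open.

**Question 11.** Is every local minimum with non-negative masses and $n\ge m$ an exact fit when the positive teacher has orthogonal directions, or when $m\le4$?

## References

- Y. Cho and L. K. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
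- T. Ding, D. Li and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.
- R. J. Duffin. On a question of Hadamard concerning super-biharmonic functions. *Journal of Mathematics and Physics* 27, 1949.
- K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.
- J. Huang, B. Loureiro and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.
- B. Li, M. Li, D. Wu and T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.
- H. Petzka and C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. *JMLR* 22, 2021.
- I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.
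- I. Safran, G. Yehudai and O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. *COLT*, 2021.
- M. Zhou, R. Ge and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*, 2021. arXiv:2102.02410.
- J. P. Zimmermann, M. Grillo, A. Balakin and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

## A Proofs

The subsections follow the order of Sections 2–5.

### A.1 Auxiliary Lemmas

**Proof of Lemma 3.** For non-parallel $u,v$, direct differentiation gives (3). Both expressions extend continuously to the parallel pairs. These pairs form a submanifold of positive codimension, so the extensions are the derivatives there as well. Dominated convergence gives the continuous mixed derivative
$$\nabla_u\nabla_vK=\tfrac\pi2\,\mathbb E\big[\operatorname{sgn}(u\cdot X)\operatorname{sgn}(v\cdot X)XX^\top\big].$$
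Its trace is $d\arcsin\rho$, because $|X|$ is independent of the two signs and their product has mean $\frac2\pi\arcsin\rho$. Applying the chain rule to $L=\frac12\iint K\,d\omega\,d\omega$ gives both variations.

For distinct lines, the gradient of the piecewise linear function $\xi_y$ changes by $2s_iy_i$ across a generic point of $w_i^\perp$. Hence $\xi_y=0$ forces $y=0$. ∎

### A.2 Properties of Local Minima

**Proof of Lemma 4.** Move the cancelling units together to a nearby line $\mathbb Ru$. This leaves $r$, $F$ and $L$ unchanged. For small moves the new parameter lies in the open neighborhood on which the old one is minimal, so it is a local minimum too. The derivative of $L$ in the mass of a moved unit is $F(u)$. Thus $F$ vanishes on an open subset of the sphere.

Away from the finitely many points $\pm w_i,\pm v_k$, the function $F$ is real analytic on the sphere. For $d\ge3$ the complement of these points is connected. Hence $F\equiv0$, and $r=0$ by (2). ∎

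**Proof of Proposition 5.** Fix a unit vector $h$ and write
$$\eta_i=h\cdot w_i,\qquad q_i=s_i\eta_i,\qquad \rho_{ij}=w_i\cdot w_j,\qquad S_{ij}=(1-\rho_{ij}^2)^{1/2}.$$

**Step 1 (Two identities).** For $z\in\mathbb R^d$ consider the shear $y^z=(\eta_iz)_i$. Sum (4) over an orthonormal basis of vectors $z$ and use the traces from Lemma 3:
$$\begin{aligned}\sum_zQ(y^z)&=d\sum_iq_i\Big[\sum_jq_j\arcsin\rho_{ij}+\eta_i\int\sqrt{1-(w_i\cdot v)^2}\,d\omega(v)\Big]\\&=d\sum_{i,k}q_it_k\arcsin(w_i\cdot v_k)\,h\cdot v_k .\end{aligned} \tag{5}$$
The second equality is $h\cdot\nabla F(w_i)=0$, expanded by (3).

Let $y^{(i)}$ have entry $w_i$ in position $i$ and zeros elsewhere. Since $\nabla^2F(w_i)w_i=0$, the bilinear form of $Q$ satisfies
$$Q(y^z,y^{(i)})=s_i\big\langle\xi_{y^z},|w_i\cdot x|\big\rangle=s_i\,z\cdot\sum_jq_j\big(S_{ij}w_j+\arcsin(\rho_{ij})\,w_i\big). \tag{6}$$

**Step 2 (Part (b)).** Take $z=h$ in (6) and sum over $i$. With $w=\sum_iy^{(i)}$,
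$$Q(y^h,w)=\sum_{i,j}s_is_jS_{ij}\eta_j^2+\sum_{i,j}q_iq_j\arcsin\rho_{ij}\ \ge\ \Big|\sum_iq_iw_i\Big|^2\ \ge\ \Big(\sum_is_i\eta_i^2\Big)^2 .$$
Here we used that $\arcsin\rho-\rho$ has non-negative Taylor coefficients and that $\sum_{i,j}q_iq_j\rho_{ij}^\ell=|\sum_iq_iw_i^{\otimes\ell}|^2\ge0$.

Choose a basis containing $h$ in (5). As $Q\ge0$, this gives $Q(y^h)\le\frac{\pi d}2\sum_is_i\sum_k|t_k||h\cdot v_k|$. Also $Q(w)\le\frac\pi2(\sum_is_i)^2$. The Cauchy–Schwarz inequality for $Q$ proves (b).

**Step 3 (Part (a)).** Let $h\perp\mathcal T$. The right side of (5) vanishes and $Q\ge0$, so every $y^z$ lies in the kernel of $Q$. Hence the vector sum in (6) is zero for each $i$.

Put $\Psi(\rho)=\rho\sqrt{1-\rho^2}+\arcsin\rho$, so that $\Psi'(\rho)=2\sqrt{1-\rho^2}$. The components of the vector sum along $w_i$ and perpendicular to $w_i$ give
$$\sum_jq_j\Psi(\rho_{ij})=0,\qquad\sum_jq_j\Psi'(\rho_{ij})\,z\cdot w_j=0\quad\text{for }z\perp w_i. \tag{7}$$
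By the binomial series, $\Psi(\rho)=\sum_{\ell\text{ odd}}c_\ell\rho^\ell$ with $c_1=2$, with $c_\ell<0$ for $\ell\ge3$, and with $\sum\ell|c_\ell|<\infty$.

Decompose $\sum_jq_jw_j=aw_1+z$ with $z\perp w_1$. For odd $\ell$ define the tensor
$$T_\ell=\sum_jq_jw_j^{\otimes\ell}-a\,w_1^{\otimes\ell}-\frac{d}{d\tau}\Big|_{\tau=0}(w_1+\tau z)^{\otimes\ell}.$$
Then $T_1=0$, and
$$|T_\ell|^2=\sum_{i,j}q_iq_j\rho_{ij}^\ell-2a\sum_jq_j\rho_{1j}^\ell-2\ell\sum_jq_j\rho_{1j}^{\ell-1}z\cdot w_j+a^2+\ell|z|^2 .$$
Multiply by $c_\ell$ and sum over odd $\ell$. The first three terms disappear by (7), leaving
$$\sum_{\ell\ge3\text{ odd}}c_\ell|T_\ell|^2=a^2\Psi(1)+|z|^2\Psi'(1)=\tfrac\pi2a^2 .$$
The left side is non-positive, so $a=0$ and all $T_\ell=0$. Pairing $T_\ell$ with $w_i^{\otimes\ell}$ gives
$$\sum_jq_j\rho_{ij}^\ell=\ell\rho_{i1}^{\ell-1}\,z\cdot w_i .$$
Let $\ell\to\infty$. The lines are distinct, so the left side tends to $q_i$. The right side is zero for $i=1$ and tends to zero otherwise. Thus $q_i=0$, and so $h\cdot w_i=0$. ∎

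**Proof of Lemma 6.** Consider a parameter near the split one, with new units $(s_j',w_j')$. The vector $W=\sum_js_j'w_j'$ is close to $s_1w_1$. Replace the new units by the single unit $(|W|,W/|W|)$, and let $\bar L$ and $\bar F$ be the resulting loss and residual. Local minimality makes $\bar L$ at least the original loss. Expanding the square and dropping the non-negative quadratic term gives
$$L\ge\bar L+\sum_js_j'\bar F(w_j')-\bar F(W).$$

Definiteness of the Hessian on $u^\perp$ is an open condition in $u$ and in the parameters. So there is a fixed open convex cone around $w_1$ on which every such $\bar F$ is convex in case (i) and concave in case (ii). By homogeneity, $\bar F$ is subadditive or superadditive there, respectively.

In case (i), subadditivity gives $L\ge\bar L$. In case (ii), let $s_1'$ be the positive mass. Superadditivity applied to $s_1'w_1'=W+\sum_{j>1}|s_j'|w_j'$ gives the same inequality. ∎

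### A.3 Benign Loss Landscapes for Coplanar and Nearly Coplanar Teacher Networks

Let $e_1,e_2$ be an orthonormal basis of $P$, and put $e(\gamma)=\cos\gamma\,e_1+\sin\gamma\,e_2$. The lines of $P$ form the circle $\mathbb R/\pi\mathbb Z$. For $\omega$ supported on this circle, write $F(\gamma)=F(e(\gamma))$ and
$$R(\gamma)=\int|\sin(\gamma-\theta)|\,d\omega(\theta).$$
By (3), with $e=e(\gamma)$ and $e'=e(\gamma+\pi/2)$,
$$\nabla^2F(e)=R(\gamma)\,(I-ee^\top+e'e'^\top),\qquad F''+F=2R,\qquad R''+R=2\omega. \tag{8}$$
The last identity holds in the sense of distributions.

A *sinusoid* is a linear combination of $\sin$ and $\cos$. For $0<l\le\pi$, let $\Pi$ be the orthogonal projection of $L^2[0,l]$ onto the sinusoids. The orthogonal basis $\cos(x-l/2)$, $\sin(x-l/2)$ shows that $\Pi$ has the kernel
$$\kappa(x,y)=\frac{2\,[\,l\cos(x-y)-\sin l\cos(x+y-l)\,]}{\Lambda(l)},\qquad\Lambda(l)=l^2-\sin^2l .$$
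With $\psi(l)=\sin l-l\cos l>0$, put
$$A=\kappa(0,0)=\kappa(l,l)=\frac{2(l-\sin l\cos l)}{\Lambda(l)},\qquad B=B(l)=-\kappa(0,l)=\frac{2\psi(l)}{\Lambda(l)} .$$

**Lemma 12 (One teacher line in one gap).** *Let $0<p<l\le\pi$, and define*
$$E=E_{l,p}=(I-\Pi)\big[\sin(x-p)\mathbf 1_{x>p}\big],\qquad G(x)=G_{l,p}(x)=\int_0^x\sin(x-y)E(y)\,dy .$$
*Then $E(0)>0$ and $E(l)>0$. The function $G$ solves $G''+G=E$, has double zeros at $0$ and $l$, and is positive between them. Moreover,*
$$0<-\frac{E'(0)}{E(0)}<A+B\,\frac{E(0)}{E(l)},\qquad 0<\frac{E'(l)}{E(l)}<A+B\,\frac{E(l)}{E(0)} . \tag{9}$$

Positivity of $G$ is Lemma 18 of ZGBL. The monotonicity of $\psi/\Lambda$ in Step 3 below is also an ingredient of their Lean certificate.

**Proof.** Put $q=l-p$ and
$$a=\frac{\sin p}p,\qquad b=\frac{\sin q}q,\qquad c=\frac{\sin l}l,\qquad U=a-bc,\qquad V=b-ac .$$
Both $a$ and $b$ lie in $(c,1)$ and $c\ge0$, so $U,V>0$. Since $E_{l,p}(l-x)=E_{l,q}(x)$, it suffices to prove the first chain in (9).

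**Step 1 (Boundary values).** Integrating $\kappa(x,y)\sin(y-p)$ over $y\in[p,l]$ gives, for $x\le p$,
$$-\Lambda(l)E(x)=l\,[\,q\sin(x-p)+\sin q\sin(l-x)\,]-\sin l\,[\,\sin q\sin x+q\sin(q-x)\,].$$
Evaluate this and its derivative at $0$, using $\sin p=\sin l\cos q-\cos l\sin q$. Together with the reflection, we obtain
$$E(0)=\frac{lpq\,U}{\Lambda(l)},\qquad E(l)=\frac{lpq\,V}{\Lambda(l)},\qquad -E'(0)=\frac{l\,[\sin p+q\cos p-c(\sin q+p\cos q)]}{\Lambda(l)} .$$
Strict concavity of the sine gives $\sin p+q\cos p>\sin l$, whereas $c(\sin q+p\cos q)\le cl=\sin l$. Hence $E'(0)<0$.

**Step 2 (The function $G$).** The differential equation and the double zero at $0$ are immediate. The double zero at $l$ expresses the orthogonality of $E$ to sinusoids.

On each of $[0,p]$ and $[p,l]$, the function $E$ is a non-zero sinusoid. Both intervals are shorter than $\pi$, so $E$ has at most two zeros. Suppose $G$ vanished somewhere in $(0,l)$. Since $G/\sin$ tends to zero at both ends, Rolle's theorem would give two interior zeros of $G'\sin-G\cos$. This function also vanishes at $0$ and $l$, so its derivative $E\sin$ would have three zeros in $(0,l)$, a contradiction. As $G''(0)=E(0)>0$, we get $G>0$ on $(0,l)$.

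**Step 3 ($B$ is decreasing).** We have
$$\frac{\Lambda'(x)}{2\psi'(x)}=\frac1{\sin x}-\frac{\cos x}x,\qquad\Big(\frac{\Lambda'}{2\psi'}\Big)'(x)=\frac{\sin x}x-\cos x\Big(\frac1{\sin^2x}-\frac1{x^2}\Big).$$
The derivative is positive on $[\pi/2,\pi)$, where $\cos x\le0$. It is also positive on $(0,\pi/2)$, because there $x<\tan x$ gives both $\cos x<\sin x/x$ and $\sin^{-2}x-x^{-2}<1$. The ratio $\Lambda(x)/\psi(x)$ is the average of the increasing function $\Lambda'/\psi'$ over $(0,x)$ with weight $\psi'>0$. It is therefore increasing.

**Step 4 (The upper bound).** Put $\alpha=(a-\cos p)/p=\frac12B(p)(1-a^2)$. Step 1 gives
$$-\frac{E'(0)}{E(0)}=\frac{\cos p-bc}{pU}+\frac{a-c\cos q}{qU}=\frac1p-\frac\alpha U+\frac{a-c\cos q}{qU}.$$
We have $A=\frac{2(1-c\cos l)}{l(1-c^2)}$ and $B=\frac{2(c-\cos l)}{l(1-c^2)}$. Expanding, and using $qb=lc\cos p-pa\cos l$,
$$AV+BU=\frac2l(b-a\cos l)=\frac2p(b-c\cos p)=\frac{2V}p+2c\alpha .$$
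Symmetrically, $AU+BV=\frac2q(a-c\cos q)$. Substituting these two identities yields
$$-\frac{E'(0)}{E(0)}=A+\frac B2\Big(\frac UV+\frac VU\Big)-\alpha\Big(\frac1U+\frac cV\Big).$$
Now $V+cU=b(1-c^2)$ and $V^2-U^2=(b^2-a^2)(1-c^2)$, so
$$A+B\frac UV+\frac{E'(0)}{E(0)}=\frac{1-c^2}{UV}\Big[\alpha b-\frac B2(b^2-a^2)\Big].$$
By Step 3, $\alpha\ge\frac B2(1-a^2)$. The bracket is therefore at least $\frac B2(1-b)(b+a^2)>0$. ∎

**Proof of Proposition 8.**

**Step 1 (Inside the plane).** A *gap* is a component $(\theta,\theta+l)$ of the complement of $\operatorname{supp}\mu$ in $\mathbb R/\pi\mathbb Z$. Its ends are double zeros of $F$. Integration by parts in $F''+F=2R$ shows that $R$ is orthogonal to sinusoids on the gap. If the teacher lines inside the gap are $\theta+p_k$, then (8) yields
$$R(\theta+x)=-2\sum_kt_kE_{l,p_k}(x),\qquad F(\theta+x)=-4\sum_kt_kG_{l,p_k}(x). \tag{10}$$
Call a gap *occupied* if it contains a teacher line. On an unoccupied gap, $F\equiv0$. On an occupied gap, Lemma 12 gives $F<0$ inside and $F''=2R<0$ at both ends.

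Some gap is occupied, since otherwise $F$ vanishes on $P$ and $r=0$ by (2). The right end of an occupied gap is an isolated zero of $F$. It is therefore the left end of a gap, and that gap is occupied too. There are at most $m$ occupied gaps, so this chain closes up around the circle. Hence $\mu=\sum_{i=1}^Ns_i\delta_{\theta_i}$ with $N\le m$, and all gaps are occupied.

By (9) and (10), $R'(\theta_i^+)>0>R'(\theta_i^-)$. Thus $s_i\ge\omega(\{\theta_i\})>0$, which proves part 1. Since $R(\theta_i)<0$, the claim on the Hessian follows from (8).

**Step 2 (Outside the plane).** Let $u\notin P$ be a unit vector, and let $\beta>0$ be its squared distance from $P$. Put $g(\gamma)=K(u,e(\gamma))$ and $S(\gamma)=\sqrt{1-(u\cdot e(\gamma))^2}$. Both functions are smooth and $\pi$-periodic. Differentiation gives
$$g''+g=2S-\frac\beta S,\qquad S''+S=\frac\beta{S^3},\qquad S'^2=\frac{(S^2-\beta)(1-S^2)}{S^2}.$$
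With $D=d/d\gamma$, it follows that $(D^2+1)S^{-1}=2(1+\beta)S^{-3}-3\beta S^{-5}$, and so
$$(D^2+1)^2g=\frac{\beta^2(3-2S^2)}{S^5}>0 .$$
By (8), $(D^2+1)^2F=4\omega$ on the circle. Together with Step 1, this gives
$$F(u)=\int g\,d\omega=\frac14\int_0^\pi F(\gamma)\,\frac{\beta^2(3-2S^2)}{S^5}\,d\gamma<0 .$$
This completes part 2.

**Step 3 (Matched width).** If $N=m$, each gap contains exactly one teacher line, and no teacher line is a student line. So $R'$ jumps by $2s_i$ at $\theta_i$.

For $y\in P^m$ put $\xi(\gamma)=\xi_y(e(\gamma+\pi/2))$. This function is $\pi$-periodic and a sinusoid on each gap. Such functions form a space of dimension $2m$, so by Lemma 3 each of them comes from some $y$. The jump $J_i=\xi(\theta_i^+)-\xi(\theta_i^-)$ equals $\pm2s_i\,y_i\cdot e(\theta_i+\pi/2)$. With $u_i=-1/R(\theta_i)>0$, equations (4) and (8) give, in polar coordinates,
$$Q(y)=\int_0^\pi\xi^2-\sum_i\frac{J_i^2}{2s_iu_i}.$$

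We use the direction from Proposition 26 of ZGBL, written through $\kappa$. On the gap $(\theta_i,\theta_{i+1})$ of length $l$, with cyclic indices, let
$$\xi(\theta_i+x)=u_i\,\kappa(0,x)-u_{i+1}\,\kappa(l,x).$$
The kernel $\kappa$ reproduces sinusoids, so this gap contributes $u_i\xi(\theta_i^+)-u_{i+1}\xi(\theta_{i+1}^-)$ to $\int\xi^2$. Hence $\int_0^\pi\xi^2=\sum_iu_iJ_i$.

On this gap $R$ is a multiple of a single function $E$, and $u_{i+1}/u_i=E(0)/E(l)$. So (9) reads
$$\xi(\theta_i^+)=Au_i+Bu_{i+1}>u_i^2R'(\theta_i^+),\qquad-\xi(\theta_{i+1}^-)=Au_{i+1}+Bu_i>-u_{i+1}^2R'(\theta_{i+1}^-).$$
Adding the two inequalities that meet at $\theta_i$ gives $J_i>2s_iu_i^2>0$. Therefore
$$Q(y)=\sum_iJ_i\Big(u_i-\frac{J_i}{2s_iu_i}\Big)<0 .\qquad∎$$

**Proof of Theorem 7.** (a) Take a local minimum with $r\ne0$. We first show that no non-empty set of units on a common line has total mass zero. For $d\ge3$ this is Lemma 4. Let $d=2$. If $\mu=0$, then $F<0$. Otherwise $\nabla F=0$ on $\operatorname{supp}\mu$, since each of its lines carries a unit of non-zero mass, and Proposition 8 shows that $F$ has finitely many zeros on the circle. Either way $F$ vanishes on no open arc, and Lemma 4 applies again.

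In particular, no mass is zero. Merging gives a local minimum with non-zero masses on $N$ distinct lines. By Proposition 5(a), these lines lie in $\mathcal T$, so Proposition 8 applies. The merged masses are positive and $N\le m$. Part 3 excludes $N=m$.

Each line has positive total mass and so carries a positive unit. Suppose it carried two, say $i$ and $j$ with $w_i=w_j$. Choose $0\ne z\perp w_i$. In the unmerged student, set $y_i=z/s_i$ and $y_j=-z/s_j$, with all other entries zero. Then $\xi_y=0$, and part 2 of Proposition 8 gives
$$Q(y)=(1/s_i+1/s_j)\,z^\top\nabla^2F(w_i)z<0,$$
a contradiction. Thus exactly $N\le m-1$ masses are non-negative.

(b) Minimize $L$ over students of width $n_+$ with non-negative masses. A minimizer exists, because $K\ge1$ makes the norm of the student function at least $\sum_is_i$. Its loss is positive, since some teacher line carries no student unit and so produces a kink in $r$.

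Suppose one of its masses is zero. That unit could be placed anywhere with a small positive mass, so $F\ge0$. Also $s_iF(w_i)=0$ for all $i$. Then (2) gives $\|r\|^2=-\sum_kt_kF(v_k)\le0$, a contradiction.

So all masses are positive, and the minimizer is a local minimum without constraints. By the proof of (a), $\nabla^2F(w_1)$ is negative definite on $w_1^\perp$. Lemma 6(ii) adds $n-n_+$ negative units. ∎

To exclude critical points of very small loss, we use a published result.

**Theorem 13 (Zhou, Ge and Jin, 2021, "Gradient Lower Bound").** *Let a teacher have $m$ lines at pairwise angles at least $\Delta>0$, and masses in $[t_{\min},t_{\max}]\subset(0,\infty)$. For $n\ge m$ and $a\in(\mathbb R^d)^n$, put*
$$\widetilde L(a)=\tfrac12\,\mathbb E\Big(\sum_i|a_i|\,|a_i\cdot X|-\sum_kt_k|v_k\cdot X|\Big)^2 .$$
*There are $\epsilon_0,c_0>0$, depending only on $m,\Delta,t_{\min},t_{\max}$, such that $\widetilde L(a)\le\epsilon_0$ implies $|\nabla\widetilde L(a)|\ge c_0\widetilde L(a)$.*

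With $a_i=\sqrt{s_i}\,w_i$ we have $L=\frac\pi2\widetilde L$. So a critical point of $L$ with positive masses has either $L=0$ or $L>\epsilon_0$.

**Proof of Theorem 9.** A local minimum with non-negative masses, one of which is zero, is an exact fit. This follows from Lemma 4 if $d\ge3$ and from Theorem 7 if $d=2$. It therefore suffices to treat second-order critical points with positive masses.

Suppose the claim fails. Then there are teachers converging to $(t^0,v^0)$ and, for the $j$-th of them, such a point of width $n_j\ge m$ and positive loss. Let $\mu_j$ and $F_j$ be its measure and residual. Fix a plane $P$ containing all $v_k^0$.

**Step 1 (A limit measure).** By Proposition 5(b), each student lies in the span of its teacher. We may restrict to the sum of this span and $P$, which preserves the loss and second-order criticality. That space has dimension at most $m+2$. After passing to a subsequence and applying isometries that fix $P$, we may assume that $d$ is constant.

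From $F_j(w_1)=0$ and $1\le K\le\pi/2$ we get $\sum_is_i\le\frac\pi2\sum_kt_k$. Along a further subsequence, $\mu_j$ converges weakly to a measure $\mu\ge0$. Let $r$ and $F$ belong to $\mu$ and $(t^0,v^0)$. Since $K$ is $C^2$, the functions $F_j$ and their first two derivatives converge uniformly on the sphere to those of $F$. The losses converge as well, so Theorem 13 gives $r\ne0$.

Both $F$ and $\nabla F$ vanish at every limit point of student directions, and in particular on $\operatorname{supp}\mu$. This excludes $\mu=0$, for which $F<0$. Proposition 5(b) gives $\int(h\cdot w)^2\,d\mu(w)=0$ for every $h\perp P$. So Proposition 8 applies, and $\mu$ consists of $N\le m$ positive atoms.

**Step 2 (One unit per atom).** Since $F<0$ off the lines of these atoms, the largest distance of a student line from them tends to zero.

Suppose that, along a subsequence, the directions of two different units $i,i'$ converge to the same atom $\bar w$. Take a unit vector $z\perp\bar w$. Set $y_i=z/s_i$ and $y_{i'}=-z/s_{i'}$, with all other entries zero. Then
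$$Q(y)=\big\|\big(\operatorname{sgn}(w_i\cdot x)-\operatorname{sgn}(w_{i'}\cdot x)\big)\,z\cdot x\big\|^2+\frac{z^\top\nabla^2F_j(w_i)z}{s_i}+\frac{z^\top\nabla^2F_j(w_{i'})z}{s_{i'}} .$$
The first term tends to zero. Both numerators tend to $z^\top\nabla^2F(\bar w)z<0$, and the masses are bounded above. So $Q(y)<0$ for large $j$, a contradiction.

**Step 3 (Conclusion).** For large $j$ we now have $m\le n_j\le N\le m$, with exactly one unit near each atom. After relabeling, the parameters converge to the student formed by the atoms of $\mu$. By continuity, that student satisfies $Q\ge0$. This contradicts part 3 of Proposition 8. ∎

### A.4 Spurious Local Minima with a Skip Connection

**Proof of Theorem 10.** Let $e_1,e_2,e_3$ be orthonormal and $P=\operatorname{span}\{e_1,e_2\}$. We first construct a net measure $\omega=\delta_{e_3}+\omega_P$, with $\omega_P$ on the lines of $P$, and then divide it into a student and a teacher. All asymptotic notation refers to $\delta\to0$.

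**Step 1 (A profile on the circle).** Work on $[0,l]$ with $l=\pi/3$, and write $\phi^\perp=(I-\Pi)\phi$. We use three functions. The first is
$$1^\perp(x)=1-\frac{4\sin(l/2)}{l+\sin l}\cos(x-l/2).$$
At both ends it takes the value $h_0=(l-\sin l)/(l+\sin l)>0$, and $\int1^\perp=\int(1^\perp)^2>0$.

The second is $E=E_{l,l/2}$. It is symmetric about $l/2$. By Lemma 12, $E(0)>0$ and $\int E=\int G>0$.

The third, for small $\delta>0$, is
$$\chi(x)=\frac{\sin(x-l+\delta)}{\sin\delta}\,\mathbf 1_{x>l-\delta}.$$
Since $0\le\chi\le1$ and its support has length $\delta$, the sinusoid $\Pi\chi$ and its derivative are $O(\delta)$. Hence $\chi^\perp(l)\to1$, $\chi^\perp(0)\to0$ and $\int\chi^\perp\to0$.

Choose $\lambda,\tau$ to solve the linear system
$$\lambda\,\chi^\perp(l)=\tau E(0),\qquad 2\lambda\int\chi^\perp+\tau\int E=\pi+3\int1^\perp . \tag{11}$$
The limiting system is triangular and invertible. So a solution exists for small $\delta$, and
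$$\tau\to\tau_0=\frac{\pi+3\int1^\perp}{\int E}>0,\qquad\lambda\to\tau_0E(0)>0 .$$
Define a $\pi$-periodic function $H$ by setting, for $0\le x\le l$,
$$H(\pm x)=1^\perp(x)-\lambda\chi^\perp(x),\qquad H(l+x)=1^\perp(x)-\tau E(x).$$
By (11), $H$ is continuous and $\int_0^\pi H=-\pi$. It is bounded uniformly in $\delta$, and $H(0)\to h_0>0$. It is orthogonal to sinusoids on each of $[0,l]$, $[l,2l]$ and $[2l,\pi]$.

**Step 2 (The two networks).** The function $R=(H-1)/2$ is a continuous piecewise sinusoid. Let $\omega_P$ place half of each slope jump of $R$ at the corresponding angle. Then $R(\gamma)=\int|\sin(\gamma-\theta)|\,d\omega_P(\theta)$, because the difference of the two sides is a $\pi$-periodic sinusoid and hence zero. The atoms of $\omega_P$ are
$$a_0=O(1)\ \text{ at }0,\qquad -\frac{\lambda}{4\sin\delta}\ \text{ at }\pm(l-\delta),\qquad a_1=\frac{\lambda\cot\delta}4+O(1)\ \text{ at }\pm l,\qquad-\frac\tau4\ \text{ at }\frac\pi2 .$$
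The following student and teacher have the net measure $\omega=\delta_{e_3}+\omega_P$.

| Direction | Student mass | Teacher mass |
|---|---|---|
| $e_1$ | $\delta^{-1/2}+a_0$ | $\delta^{-1/2}$ |
| $e(\pm(\pi/3-\delta))$ | none | $\lambda/(4\sin\delta)$ each |
| $e(\pm\pi/3)$ | $a_1$ each | none |
| $e_2$ | none | $\tau/4$ |
| $e_3$ | $\delta^{-1/2}+1$ | $\delta^{-1/2}$ |

For small $\delta$, the teacher is positive and has five units and rank three. The student has four directions that do not depend on $\delta$, and its four masses tend to $+\infty$.

**Step 3 (Criticality and residual curvature).** By (3), with $e=e(\gamma)$,
$$\nabla^2F(e)=R(\gamma)\,(I-ee^\top+e'e'^\top)+(I-ee^\top+e_3e_3^\top). \tag{12}$$
On $e^\perp$ this matrix has the eigenvalue $H$ along $e'$, the eigenvalue $(H+3)/2$ along $e_3$, and the eigenvalue $(H+1)/2$ in any remaining direction. Since $H(0)>0$, the Hessian $\nabla^2F(e_1)$ is positive definite on $e_1^\perp$. In particular $F\not\equiv0$, so the loss is positive.

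Equation (12) also gives $\frac d{d\gamma}\nabla F(e(\gamma))=H(\gamma)\,e'$. The coordinates of $e'$ are sinusoids. By the orthogonality in Step 1, $\nabla F(e(\gamma))$ takes the same value at $\gamma=0,l,2l,\pi$. As $\nabla F$ is odd, this value is zero.

For the remaining student direction, note that $\int_0^\pi H=\pi+4\int d\omega_P$. Thus $\omega_P$ has total mass $-\pi/2$, and (3) gives
$$\nabla F(e_3)=\Big(\frac\pi2+\int d\omega_P\Big)e_3=0 .$$
So the student is a critical point.

**Step 4 (Strict minimality).** The matrices $\nabla^2F(w_i)$ are bounded uniformly in $\delta$. For the three directions in $P$ this follows from (12). At $e_3$, equation (3) gives
$$\nabla^2F(e_3)=\int\big(I-e_3e_3^\top+e(\theta)e(\theta)^\top\big)\,d\omega_P(\theta).$$
This is bounded because $\int\phi\,d\omega_P=\frac12\int_0^\pi R\,(\phi''+\phi)$ for every smooth $\pi$-periodic $\phi$.

Put $z_i=s_iy_i$ in (4):
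$$Q=\Big\|\sum_i\operatorname{sgn}(w_i\cdot x)\,z_i\cdot x\Big\|^2+\sum_i\frac{z_i^\top\nabla^2F(w_i)z_i}{s_i}.$$
The first term does not depend on $\delta$, and it is positive definite in $z$ by Lemma 3. The second is $O(\sqrt\delta)\sum_i|z_i|^2$. Fix $\delta$ so small that $Q$ is positive definite. The four-unit student is then a non-degenerate local minimum.

**Step 5 (All ranks and widths).** Add $m-5$ teacher units of small positive mass on new lines in $\operatorname{span}\{e_1,e_2,e_3\}$. Then allow all $m$ teacher units to vary in a small open neighborhood. This neighborhood contains teachers of every rank from $3$ to $\min(m,d)$.

By Lemma 3, these changes perturb the width-four loss by a $C^2$-small amount near our student. The non-degenerate local minimum therefore persists. It keeps its positive masses, its positive loss, and the positive definiteness of $\nabla^2F(w_1)$ on $w_1^\perp$, where $w_1$ is the direction near $e_1$.

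Lemma 6(i) now gives a local minimum with positive masses and the same loss at every width $n\ge4$. For $n\ge m$ an exact fit exists, so this minimum is spurious. Equation (1) transfers it to the skip loss. ∎

## B AI Use and Verification

This paper was written by a language model. The proofs use no numerical computation and have not been formalized in a proof assistant.
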